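\documentclass[a4paper, USenglish, cleveref, thm-restate]{lipics-v2021}

\title{The Permanent of Low-Rank Matrices via Counting in Combinatorial n-Fold ILPs}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Parameterized complexity and exact algorithms}
\keywords{permanent, hafnian, rank, $n$-fold integer linear program, parameterized counting}
\nolinenumbers

\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\bigoh}{\mathcal{O}}
\newcommand{\N}{\mathbb{Z}_{\ge 0}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\trans}{\intercal}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\haf}{haf}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\exc}{ex}

\begin{document}
\maketitle

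\begin{abstract}
Barvinok showed in 1996 that the permanent of an $N\times N$ matrix of rank $r$ can be computed in time $N^{\bigoh(r)}$. We study when the rank can be removed from the exponent of $N$. If the entries take $w$ distinct values, we compute the permanent, and also the hafnian, exactly in time $w^{\bigoh(r^2)}$ times a fixed polynomial. In particular, the perfect matchings and the Hamiltonian cycles of a graph of rank $r$ can be counted in time $2^{\bigoh(r^2)}N^{\bigoh(1)}$. Without a bound on $w$, we prove that the permanent is $\#\mathsf{W}[1]$-hard parameterized by the rank. The exponents in Barvinok's bound and in our bound $w^{\bigoh(r^2)}$ are both optimal up to constant factors, unless the $k$-cliques of a $\nu$-vertex graph can be counted in time $f(k)\nu^{o(k)}$.

Our algorithm comes from a weighted counting version of combinatorial $n$-fold ILPs. It also counts the graphs with a prescribed degree sequence in time that is fixed-parameter tractable in the maximum degree, counts equitable colorings with a conditionally optimal dependence on the vertex cover number, and answers a question of Boehmer et al.\ on counting briberies.
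\end{abstract}

\section{Introduction}

The permanent is $\#\mathsf{P}$-hard to compute even for 0/1 matrices~\cite{Valiant}. Most of its tractable cases rely on sparsity, for example on planarity or small treewidth. For dense matrices the basic result is due to Barvinok~\cite{Barvinok}: the permanent of an $N\times N$ matrix of rank $r$ can be computed with $N^{\bigoh(r)}$ arithmetic operations. The same bound holds for the hafnian~\cite{BGQ}, which counts perfect matchings in graphs that need not be bipartite. It is natural to ask whether the degree of this polynomial has to grow with $r$, or whether the problem is \emph{fixed-parameter tractable} ($\mathsf{FPT}$), that is, solvable in time $f(r)N^{\bigoh(1)}$. We answer this question with tools that originate in block-structured integer linear programs (ILPs).

\subparagraph*{Block-structured ILP.}
A \emph{combinatorial $n$-fold ILP}~\cite{KKM} describes $q$ objects of $n$ types. Every object picks one of the columns available to its type, and the chosen columns must satisfy $r$ global constraints with coefficients bounded by $\Delta$. Gupta, Jain, Seetharaman, and Zehavi~\cite{GJSZ} solve these programs in time $(nr\Delta)^{\bigoh(r)}$ times a factor linear in $q$ and in the number of columns. Independent algorithms with the same exponential dependence are due to Rohwedder~\cite{Rohwedder} and Jansen et al.~\cite{JKPT}. In all three bounds, the number of \emph{types} is raised to the power $r$ and the number of \emph{objects} is not.

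This is the improvement one would want in Barvinok's bound, and the two problems are related. In the program for \textsc{Equitable Coloring} in~\cite{GJSZ}, each vertex outside a vertex cover picks an admissible color, and each color has a prescribed demand. Up to factorials, the number of ways to do this is the permanent of a 0/1 matrix with few distinct columns.

However, the algorithm of~\cite{GJSZ} does not count. Following Eisenbrand and Weismantel~\cite{EW}, it uses the Steinitz lemma to reorder one solution so that its partial sums stay in a narrow tube, and it ignores everything outside the tube. A typical assignment of the $q$ objects has partial sums that deviate by about $\sqrt q$, and tracking them costs $q^{\Omega(r)}$. We show that a narrow tube suffices for counting as well, because the counts just outside it can be recovered by linear algebra from the counts inside.

\subsection{Background and our contribution}

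All ranks are over $\Q$, all algorithms are deterministic, and time means bit complexity. We write $L$ for the length of the input. For a symmetric matrix $M$, the hafnian $\haf M$ is the sum, over all perfect matchings of the index set, of the product of the entries $M_{ij}$ of the matched pairs.

Our first result replaces the order of the matrix in Barvinok's bound by the number of its distinct rows and columns.

\begin{theorem}\label{thm:per}
Let $M$ be a square rational matrix of rank $r\ge1$ with at most $n$ distinct rows and at most $n$ distinct columns. Then $\per M$, and $\haf M$ if $M$ is symmetric, can be computed in time $(2+n/r)^{\bigoh(r)}L^{\bigoh(1)}$. In particular, if the entries of $M$ take at most $w\ge2$ values, the time is $w^{\bigoh(r^2)}L^{\bigoh(1)}$.
\end{theorem}

Our second result shows that some bound on the entries is necessary, and that the exponent $r^2$ is the right one.

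\begin{theorem}\label{thm:hard}
Consider computing the permanent of an $N\times N$ matrix of rank $r$ whose entries lie in $\{0,\dots,N\}$ and take at most $w\ge 2$ values.
\begin{enumerate}[(a)]
\item The problem is $\#\mathsf{W}[1]$-hard parameterized by $r$.
\item An algorithm with running time $f(r)N^{o(r)}$, or $f(r)w^{o(r^2)}N^{\bigoh(1)}$, would count the $k$-cliques of a $\nu$-vertex graph in time $f'(k)\nu^{o(k)}$.
\item For 0/1 matrices, running time $2^{\bigoh(r)}N^{\bigoh(1)}$ would imply $\mathsf{FPT}=\#\mathsf{W}[1]$. Running time $2^{o(r^2)}N^{\bigoh(1)}$ would count the $k$-cliques, for all $k\le\log_2\nu$, in time $\nu^{o(\log\nu)}$.
\end{enumerate}
All statements remain true if $r$ denotes the number of distinct columns.
\end{theorem}

Subexponential algorithms for counting satisfying assignments have recently been announced (see~\cite{AfterETH,RingCSP}). We therefore make no use of the Exponential Time Hypothesis and reduce directly from counting cliques.

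\subparagraph*{Our setting.}
Let $T^{(1)},\dots,T^{(n)}\in\Z^{r\times t}$ have entries of absolute value at most $\Delta\ge1$. We consider the system
\begin{equation}\label{eq:nfold}
\sum_{i\in[n]}T^{(i)}x^{(i)}=b^{(0)},\qquad \one^\trans x^{(i)}=b^{(i)}\ \ (i\in[n]),\qquad x\in\N^{nt}. \tag{$\mathbf{P}$}
\end{equation}
There are $b^{(i)}$ distinguishable objects of type $i$, and column $k$ of block $i$ has a weight $\omega^{(i)}_k\in\Q$. The total weight of all feasible assignments of columns to objects is
\[
Z=\sum_{x\text{ solves }\eqref{eq:nf}}\ \prod_{i\in[n]} b^{(i)}!\prod_{k\in[t]}\frac{(\omega^{(i)}_k)^{x^{(i)}_k}}{x^{(i)}_k!}.
\]
By the multinomial theorem,
\begin{equation}\label{eq:gf}
Z=[z^{b^{(0)}}]\prod_{i\in[n]}P_i^{\,b^{(i)}},\qquad\text{where}\quad P_i=\sum_{k\in[t]}\omega^{(i)}_kz^{T^{(i)}[\cdot,k]}.
\end{equation}
\expandafter\let\csname r@eq:nf\expandafter\endcsname\csname r@eq:nfold\endcsname

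We call an expression $F=\prod_iP_i^{u_i}$ with $P_i\in\Q[z_1,\dots,z_r]$ and $u_i\in\N$ a \emph{power product} with \emph{factors} $P_i$. The factors are given as lists of monomials. The multiplicities $u_i$, like the numbers $b^{(i)}$ for $i\in[n]$, are written in unary, since the answer may have that many bits. To treat low-rank matrices we also couple two programs through a common right-hand side, which is summed out with a factorial weight:
\[
\langle F,G\rangle=\sum_{\alpha\in\N^r}\alpha!\cdot[z^\alpha]F\cdot[z^\alpha]G .
\]

\begin{theorem}\label{thm:main}
Let $F$ and $G$ be power products in $r$ variables with $n$ factors in total, each of degree at most $d$, where $n,r,d\ge1$. Put $\Phi=(d(2+n/r))^r$. Then
\begin{enumerate}[(a)]
\item any given coefficient of $F$, and
\item the number $\langle F,G\rangle$
\end{enumerate}
can be computed in time $(\Phi L)^{\bigoh(1)}$.
\end{theorem}

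It follows that $Z$ can be computed in time $((n+r)\Delta)^{\bigoh(r)}L^{\bigoh(1)}$ (\Cref{cor:nfold}). Up to the constant in the exponent, this is the parameter dependence that~\cite{GJSZ} needs to find one solution. Our polynomial factor is larger than theirs, and we have not tried to optimize it. \Cref{sec:applications} applies these results to Hamiltonian cycles, subgraphs with prescribed degrees, equitable colorings, and bribery.

\subparagraph*{Related works.}
Formulas for hafnians with repeated rows, such as Kan's~\cite{Kan}, take time roughly equal to the product of the multiplicities. Curticapean and Marx~\cite{CM} prove lower bounds for counting perfect matchings parameterized by clique-width. Graphs of bounded rank have bounded clique-width, so their results do not carry over to the rank. Dadush et al.~\cite{DDHSW} count the solution vectors of an ILP with few constraints, without the multinomial weights that we need. To our knowledge, neither the bound $w^{\bigoh(r^2)}$ nor hardness with respect to the rank was known.

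Our method owes much to symbolic computation. For fixed factors, the coefficients of a power product satisfy linear recurrences with polynomial coefficients~\cite{Lipshitz}, and Gessel~\cite{Gessel} proved such statements for pairings like $\langle F,G\rangle$. This alone does not give a uniform algorithm, since a recurrence may call for division by zero. Saito, Sturmfels, and Takayama~\cite{SST} connected these recurrences to integer programming. Ohara and Takayama~\cite{OT} derive them from Macaulay-type matrices, and prove that they can be applied for generic weights under a condition on the chosen basis.

The work closest to \Cref{thm:per} is that of Tachibana et al.~\cite{TGKT} on two-way contingency tables. In our terms, it evaluates permanents with $n$ distinct rows and $n'$ distinct columns by recurrences of order $\binom{n+n'-2}{n-1}$. It thus anticipates the case of \Cref{thm:per} in which the rank is not exploited. A 0/1 matrix of rank $r$ can have $n,n'=2^{\Omega(r)}$, and then this order is doubly exponential in $r$.

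We borrow three further ideas. Reduction modulo a Jacobian ideal is the classical Griffiths--Dwork technique~\cite{Griffiths}. Deforming an arbitrary polynomial from a diagonal one follows Harvey~\cite{Harvey}, who treats powers of a single polynomial. Excluding single-exponential time through a reduction with parameter $f(k)+\bigoh(\log\nu)$ is an argument also used by Molter~\cite{Molter}.

\paragraph*{Preliminaries}
Our lower bounds start from the following result. A clique in a graph with vertex classes $V_1,\dots,V_k$ is \emph{colorful} if it has exactly one vertex in each class.

\begin{proposition}[\cite{FG}]\label{prop:clique}
Counting $k$-cliques is $\#\mathsf{W}[1]$-complete parameterized by $k$.
\end{proposition}

Taking $k$ copies of the vertex set turns every $k$-clique into $k!$ colorful cliques, so it suffices to count colorful ones.

\subparagraph*{Notation.}
Let $[m]=\{1,\dots,m\}$. For an integer vector $v$, let $|v|$ be the sum of its coordinates, $z^v=\prod_jz_j^{v_j}$, and, if $v\ge0$, $v!=\prod_jv_j!$. Vectors are compared coordinatewise, and $\one$ is the all-ones vector. The coefficient of $z^v$ in $F$ is written $[z^v]F$ or $F_v$. We use $M[I,K]$ for the submatrix of $M$ with rows $I$ and columns $K$.

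\section{Technical Overview}\label{sec:overview}

We begin with \Cref{thm:main}(a). Clear denominators and homogenize with one new variable. Then $P_1,\dots,P_n$ are forms of degree $d$ with integer coefficients in $s=r+1$ variables $z_1,\dots,z_s$. We want $[z^{v^*}]\prod_iP_i^{u^*_i}$. Put $q=|u^*|$. We may assume that $v^*\ge0$ and $|v^*|=dq$, as otherwise the answer is zero.

One generating function holds the answers to all subproblems. Introduce variables $y_1,\dots,y_n$, write $\xi=(y,z)$, and set
\[
H=\sum_{i\in[n]}y_iP_i(z),\qquad e(p)=[\xi^p]\exp(H)\quad\text{for } p=(u,v)\in\Z^n\times\Z^s .
\]
If $p\ge0$, then $u!\,e(p)=[z^v]\prod_iP_i^{u_i}$. Otherwise $e(p)=0$. The \emph{height} of $p$ is $\hgt(p)=|u|$ and its \emph{excess} is $\exc(p)=|v|-d|u|$. Only points of excess zero can have $e(p)\ne0$.

For each of the $n+s$ variables $\xi_\kappa$, let
\[
J_\kappa=\xi_\kappa\frac{\partial H}{\partial\xi_\kappa}=\sum_aa_\kappa H_a\,\xi^a .
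\]
Comparing coefficients in $\xi_\kappa\frac{\partial}{\partial\xi_\kappa}\exp(H)=J_\kappa\exp(H)$ gives
\begin{equation}\label{eq:euler}
p_\kappa\,e(p)=\sum_aa_\kappa H_a\,e(p-a)\qquad\text{for every }p\in\Z^{n+s}.
\end{equation}
Read from right to left, \eqref{eq:euler} is the usual dynamic program, and its dependencies spread over far too many points. We will also read it from left to right, as a linear system that determines lower values from higher ones.

A monomial has \emph{bidegree} $(\ell,k)$ if it has degree $\ell$ in $y$ and degree $k$ in $z$. Let $\M(\ell,k)$ be the set of exponent vectors of these monomials. Fix $h=2s$. We call $H$ \textbf{regular} if every monomial of bidegree $(h+1,d(h+1))$ lies in the ideal of $\Q[\xi]$ generated by the $J_\kappa$.

A \textbf{corner} is a point $c$ with $0\le c\le(u^*,v^*)$ and $0\le\exc(c)\le d$. Its $\ell$-th \emph{layer} is
\[
W_\ell(c)=\{p\le c:\ \exc(p)=0,\ \hgt(p)=\hgt(c)-\ell\}=c-\M(\ell,\,d\ell+\exc(c)).
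\]
The \textbf{window} at $c$ is $W(c)=W_0(c)\cup\dots\cup W_h(c)$. It plays the role of a cross-section of the Steinitz tube, and its size does not depend on $q$.

\begin{lemma}[Moving the window]\label{lem:move}
Suppose that $H$ is regular. Let $c$ and $c'$ be corners such that $c'$ arises from $c$ by adding one to a single coordinate. Given $e$ on $W(c)$, we can compute $e$ on $W(c')$ in time $(\Phi L)^{\bigoh(1)}$.
\end{lemma}

Combinatorial instances need not be regular. We therefore place the instance on a line almost all of whose points are regular, and interpolate.

\begin{lemma}[Finding regular instances]\label{lem:regular}
Let $A_i=\sum_{j\in[s]}i^jz_j^d$ and $H^\tau=\sum_{i\in[n]}y_i\big(A_i+\tau(P_i-A_i)\big)$. Then $H^\tau$ is regular for all but at most $\Phi^{\bigoh(1)}$ values $\tau\in\Q$.
\end{lemma}

The two lemmas give \Cref{thm:main}(a). For part (b) we treat an exponent as an indeterminate, which produces the factorial weights. \Cref{thm:per} then follows from a rank factorization. For \Cref{thm:hard} we work modulo a prime, where a product of powers of many distinct linear polynomials can imitate any lookup table.

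\section{Proof of \texorpdfstring{\autoref{thm:main}}{Theorem 3}(a)}

We first bound the sets involved. Let $\ell\le h+1\le5r$ and $k\le d(h+2)\le4ds$. Since $\binom{x+y}{y}\le(3+3x/y)^y$ and $s\le2r$,
\begin{equation}\label{eq:size}
|\M(\ell,k)|\le\binom{n+h+1}{h+1}\binom{4ds+s}{s}\le(3+3n/r)^{5r}(15d)^{2r}=\Phi^{\bigoh(1)} .
\end{equation}
Also $n+s\le\Phi$ and $d\le\Phi$.

\subsection{Moving the window: Proof of \texorpdfstring{\autoref{lem:move}}{Lemma 5}}

\subparagraph*{Adding a layer.}
We first compute $e$ on $W_{h+1}(c)$. Let $\delta=\exc(c)$ and $a\in\M(h+1,d(h+1)+\delta)$. The monomial $\xi^a$ is a multiple of a monomial of bidegree $(h+1,d(h+1))$, so it lies in the ideal generated by the $J_\kappa$. All monomials of $J_\kappa$ have bidegree $(1,d)$. Hence there are rational numbers $\lambda_{\kappa,a'}$ with
\begin{equation}\label{eq:macaulay}
\xi^a=\sum_{\kappa}\ \sum_{a'\in\M(h,\,dh+\delta)}\lambda_{\kappa,a'}\,\xi^{a'}J_\kappa .
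\end{equation}
By \eqref{eq:size}, this is a linear system with $\Phi^{\bigoh(1)}$ equations and unknowns. We solve it by Gaussian elimination.

Apply to \eqref{eq:macaulay} the linear map that sends each monomial $\xi^{a''}$ to $e(c-a'')$. By \eqref{eq:euler} with $p=c-a'$, the image of $\xi^{a'}J_\kappa$ is $(c-a')_\kappa\,e(c-a')$. Therefore
\[
e(c-a)=\sum_{\kappa,a'}\lambda_{\kappa,a'}\,(c-a')_\kappa\,e(c-a').
\]
Every point $c-a'$ lies in $W_h(c)$, so the right-hand side is known. Note that we do not divide by any coordinate of $c$.

\subparagraph*{Advancing the corner.}
Let $\kappa$ now be the coordinate in which $c'$ exceeds $c$, and let $p\in W(c')$. Then $\hgt(p)\ge\hgt(c')-h\ge\hgt(c)-h$.

If $p_\kappa\le c_\kappa$, then $p\le c$. So $p\in W(c)$, and $e(p)$ is known.

Otherwise $p_\kappa=c_\kappa+1\ge1$, and we may divide \eqref{eq:euler} by $p_\kappa$. A nonzero term on the right has $a_\kappa\ge1$, $\hgt(a)=1$, and $\exc(a)=0$. Thus $p-a\le c$, the excess of $p-a$ is zero, and its height is at least $\hgt(c)-h-1$. So $p-a\in W(c)\cup W_{h+1}(c)$, and we obtain $e(p)$.

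\subparagraph*{Sizes of the numbers.}
Let $S\ge1$ bound the sum of the absolute values of the coefficients of each $P_i$. Every nonzero value that we store equals $e(u,v)$ for some $0\le u\le u^*$, and $u!\,e(u,v)$ is an integer of absolute value at most $S^q$. So the stored values have polynomially many bits, however many moves preceded this one. Each new value is a sum of $\Phi^{\bigoh(1)}$ terms with $(\Phi L)^{\bigoh(1)}$ bits each. This proves the lemma.

\subsection{Finding regular instances: Proof of \texorpdfstring{\autoref{lem:regular}}{Lemma 6}}

We first show that $H^0$ is regular. Put $C_{ij}=i^j$ and $Z_j=z_j^d$. Up to nonzero scalars, the polynomials $J_\kappa$ of $H^0$ are
\[
R_i=y_i\sum_{j\in[s]}C_{ij}Z_j\quad(i\in[n]),\qquad R'_j=Z_j\sum_{i\in[n]}C_{ij}y_i\quad(j\in[s]).
\]
Let $\mathcal J$ be the ideal they generate. By Descartes' rule of signs, a nonzero real polynomial with at most $m$ terms has fewer than $m$ positive roots. Hence every square submatrix of $C$ is nonsingular.

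\begin{claim}\label{clm:ideal}
If $|\alpha|\ge s$ and $|\gamma|\ge s+1$, then the monomial $\mu=y^\alpha Z^\gamma$ lies in $\mathcal J$.
\end{claim}
\begin{claimproof}
Suppose not. Let $I\subseteq[n]$ and $K\subseteq[s]$ be the supports of $\alpha$ and $\gamma$, and choose a counterexample that maximizes $|I|+|K|$.

Assume first that $|I|\ge|K|$. As $|\gamma|>s$, some $j\in K$ has $\gamma_j\ge2$. The matrix $C[I,K]$ has full column rank, so some combination of its rows, with coefficients $(\lambda_i)_{i\in I}$, is the $j$-th unit vector. Then, for suitable scalars $\eta_{j'}$,
\[
\sum_{i\in I}\lambda_i\frac{\mu}{y_iZ_j}R_i=\mu+\sum_{j'\notin K}\eta_{j'}\frac{\mu Z_{j'}}{Z_j}.
\]
The left-hand side lies in $\mathcal J$. Each monomial $\mu Z_{j'}/Z_j$ has the same degrees as $\mu$ and has supports $I$ and $K\cup\{j'\}$. By maximality it lies in $\mathcal J$. Hence $\mu\in\mathcal J$, a contradiction.

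Assume next that $|I|<|K|$. Then $|I|<s\le|\alpha|$, so some $i\in I$ has $\alpha_i\ge2$. Now $C[I,K]$ has full row rank, so some combination of its columns, with coefficients $(\lambda_j)_{j\in K}$, is the $i$-th unit vector. This gives
\[
\sum_{j\in K}\lambda_j\frac{\mu}{y_iZ_j}R'_j=\mu+\sum_{i'\notin I}\eta_{i'}\frac{\mu y_{i'}}{y_i},
\]
and we reach the same contradiction.
\end{claimproof}

Let $y^\alpha z^\beta$ have bidegree $(h+1,d(h+1))$, and put $\gamma_j=\lfloor\beta_j/d\rfloor$. Then $|\gamma|\ge h+1-s=s+1$, and $y^\alpha Z^\gamma$ divides $y^\alpha z^\beta$. By \Cref{clm:ideal}, $H^0$ is regular.

For general $\tau$, form the matrix whose columns are the coefficient vectors of the polynomials $\xi^{a'}J_\kappa$ of $H^\tau$, for all $\kappa$ and all $a'\in\M(h,dh)$. It has $m=|\M(h+1,d(h+1))|$ rows, and $H^\tau$ is regular exactly when its rank is $m$. Some $m\times m$ minor is nonzero at $\tau=0$. The entries are affine in $\tau$, so this minor has at most $m=\Phi^{\bigoh(1)}$ roots. This proves the lemma. It also shows how to test regularity.

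\subsection{The algorithm}

\begin{algorithm}[h]
\caption{Computing $[z^{v^*}]\prod_iP_i^{u^*_i}$.}\label{alg:main}
\begin{algorithmic}[1]
\State Find the $q+1$ smallest integers $\tau\ge0$ for which $H^\tau$ is regular.
\For{each of these $\tau$, with $e$ defined from $H^\tau$}
  \State $c\gets0$; on $W(0)$, set $e(0)=1$ and $e(p)=0$ for $p\ne0$.
  \While{$c\ne(u^*,v^*)$}
    \If{$\exc(c)<d$} add one to a $z$-coordinate of $c$ that is below its target.
    \Else{} add one to a $y$-coordinate of $c$ that is below its target.
    \EndIf
    \State Move the window to the new corner using \Cref{lem:move}.
  \EndWhile
  \State $\varphi(\tau)\gets u^*!\cdot e(u^*,v^*)$
\EndFor
\State Interpolate $\varphi$ by a polynomial of degree at most $q$ and \Return $\varphi(1)$.
\end{algorithmic}
\end{algorithm}

Consider \Cref{alg:main}. The initial window is correct because every nonzero point of $W(0)$ has a negative coordinate. The inner loop consists of $q$ rounds. Each round makes $d$ steps in the $z$-coordinates and then one step in the $y$-coordinates. Since $|v^*|=dq$, the required coordinate always exists, and the excess stays between $0$ and $d$. At the end, $(u^*,v^*)$ is the only point of $W_0(c)$. Hence the algorithm finds $q+1$ values of
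\[
\varphi(\tau)=[z^{v^*}]\prod_{i\in[n]}\big(A_i+\tau(P_i-A_i)\big)^{u^*_i}.
\]
This is a polynomial of degree at most $q$, and $\varphi(1)$ is the desired coefficient.

By \Cref{lem:regular}, all values of $\tau$ are at most $q+\Phi^{\bigoh(1)}$. So every $H^\tau$ has encoding length $(\Phi L)^{\bigoh(1)}$. We apply \Cref{lem:move} exactly $(q+1)(d+1)q$ times, which proves \Cref{thm:main}(a).

\section{Dealing with inequalities and factorial weights}

Both extensions rest on one observation: the coefficient $[z^k](1+z)^\theta=\binom{\theta}{k}$ is a polynomial in $\theta$. We can evaluate expressions in $\theta$ at non-negative integers by \Cref{thm:main}(a), and then interpolate.

\subsection{Inequalities}

\begin{corollary}\label{cor:nfold}
The weighted count $Z$ of \eqref{eq:nfold} can be computed in time $((n+r)\Delta)^{\bigoh(r)}L^{\bigoh(1)}$, even if some of the global constraints are inequalities.
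\end{corollary}
\begin{proof}
Let $q=\sum_{i\in[n]}b^{(i)}$. Negate the rows with ``$\ge$'', and let $S\subseteq[r]$ be the set of inequality rows. Add $\Delta$ to every entry of every $T^{(i)}$ and $\Delta q$ to every entry of $b^{(0)}$. This preserves the solutions, and every left-hand side now lies between $0$ and $2\Delta q$. A right-hand side outside this range either makes the system infeasible or can be lowered to $2\Delta q$.

The $P_i$ in \eqref{eq:gf} are now polynomials of degree at most $2r\Delta$. The expression
\[
\psi(\theta)=[z^{b^{(0)}}]\prod_{i\in[n]}P_i^{\,b^{(i)}}\prod_{j\in S}(1-z_j)^\theta
\]
is a polynomial of degree at most $2r\Delta q$, and $Z=\psi(-1)$. For $\theta=0,\dots,2r\Delta q$ it is a coefficient of a power product with at most $n+r$ factors. For this product, $\Phi\le(2\Delta(n+3r))^r$.
\end{proof}

\subsection{Factorial weights: Proof of \texorpdfstring{\autoref{thm:main}}{Theorem 3}(b)}

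Let $D\le dL$ bound the degrees of $F$ and $G$. Take three vectors $x,y,z$ of $r$ variables each, and define
\[
\psi(\theta)=[x^{D\one}z^{D\one}y^{(D+1)\one}]\ F\big(x_1(1+y_1),\dots,x_r(1+y_r)\big)\,G(z)\prod_{j\in[r]}(1+y_j)^\theta\sum_{m=0}^{rD}\frac{(-x^\trans z)^m}{m!}.
\]
The last sum equals $\sum_{|\beta|\le rD}(-1)^{|\beta|}x^\beta z^\beta/\beta!$. So a monomial of $F$ and a monomial of $G$ contribute together only if they have the same exponent $\alpha$, and then $\beta=D\one-\alpha$. Hence
\[
\psi(\theta)=\sum_\alpha F_\alpha G_\alpha\prod_{j\in[r]}\frac{(-1)^{D-\alpha_j}}{(D-\alpha_j)!}\binom{\alpha_j+\theta}{D+1}.
\]
For $0\le k\le D$ we have
\[
\binom{k+\theta}{D+1}=\frac{1}{(D+1)!}\prod_{l=0}^{D}(\theta+k-l)\equiv\frac{(-1)^{D-k}\,k!\,(D-k)!}{(D+1)!}\,\theta\pmod{\theta^2}.
\]
Thus $\psi$ is a polynomial of degree at most $r(D+1)$, and
\[
\langle F,G\rangle=\big((D+1)!\big)^r\cdot[\theta^r]\psi(\theta).
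\]
For each $\theta=0,\dots,r(D+1)$, the value $\psi(\theta)$ is a linear combination of $rD+1$ coefficients of power products. These have $3r$ variables and $n+r+1$ factors of degree at most $2d$. Their parameter is at most $(2d(3+n/r))^{3r}=\Phi^{\bigoh(1)}$, and their factors can be written out in time $(\Phi L)^{\bigoh(1)}$. Part (a) completes the proof.

\subsection{Low-rank matrices: Proof of \texorpdfstring{\autoref{thm:per}}{Theorem 1}}\label{ss:per}

Let $M$ be a symmetric $N\times N$ matrix of rank $r$, and let $S$ index a basis of its rows. Then $M[S,S]$ is nonsingular, and
\begin{equation}\label{eq:factor}
M=UCU^\trans,\qquad\text{where } U=M[\cdot,S]\text{ and }C=M[S,S]^{-1}.
\end{equation}
The rows $U_1,\dots,U_N$ of $U$ take at most $n$ distinct values.

Let $g$ be a vector of variables and $G(g)$ a polynomial. Directly from the definition of the pairing,
\begin{equation}\label{eq:reproduce}
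\langle\exp(a^\trans g),G\rangle=\sum_\alpha a^\alpha G_\alpha=G(a).
\end{equation}
Here the entries of $a$ may be polynomials in other variables.

We may assume that $N$ is even. Put $Q(g)=g^\trans Cg/2$, so that $Q(U^\trans x)=x^\trans Mx/2$. Each perfect matching appears $(N/2)!$ times in the coefficient of $x_1\cdots x_N$ in $(x^\trans Mx/2)^{N/2}$. For $a=U^\trans x$ we have $\exp(a^\trans g)=\prod_i\exp(x_iU_ig)$. Extracting the coefficient of $x_1\cdots x_N$ in \eqref{eq:reproduce} gives Wick's formula
\[
\haf M=\frac{1}{(N/2)!}\Big\langle\prod_{i\in[N]}U_ig,\ Q^{N/2}\Big\rangle .
\]
After grouping equal rows, this is a pairing of power products in $r$ variables, with at most $n+1$ factors of degree at most two. \Cref{thm:main}(b) computes it in the claimed time.

For an arbitrary square matrix, $\per M=\haf\left(\begin{smallmatrix}0&M\\M^\trans&0\end{smallmatrix}\right)$. The block matrix has rank $2r$ and at most $2n$ distinct rows, so the same bound holds.

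Finally, a row of $M$ is determined by its entries in a basis of the columns, and likewise for a column. If the entries take at most $w$ values, we may therefore take $n=w^r$. This proves \Cref{thm:per}.

\section{Proof of \texorpdfstring{\autoref{thm:hard}}{Theorem 2}}

Let $\Lambda_1,\dots,\Lambda_N$ be linear forms in variables $X_1,\dots,X_\rho$, and let $\mu\in\N^\rho$ satisfy $|\mu|=N$. Write the coefficients of $\Lambda_i$ in row $i$ of a matrix, and repeat the column of $X_j$ exactly $\mu_j$ times. The resulting $N\times N$ matrix $M$ has at most $\rho$ distinct columns, and
\begin{equation}\label{eq:per}
\per M=\mu!\cdot[X^\mu]\prod_{i\in[N]}\Lambda_i .
\end{equation}
So it suffices to show that such coefficients are hard to compute.

\begin{lemma}\label{lem:reduction}
Consider a graph with $\nu$ vertices and classes $V_1,\dots,V_k$, where $k\le\nu$. Let $D=k\nu^2$, let $2\le B\le D+1$ be an integer, and put $\ell=\lceil\log_B(D+1)\rceil$. The colorful cliques can be counted in time $\nu^{\bigoh(1)}$ with at most $k$ queries of the form $[X^\mu]\prod_{i\in[N]}\Lambda_i$. In every query, $D\le N\le\nu^{\bigoh(1)}$, there are $k+3\ell-2$ variables, and all coefficients of the forms lie in $\{0,\dots,B-1\}$.
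\end{lemma}

We prove the lemma in the next two subsections. There are at most $\nu^k$ colorful cliques. By the Chinese remainder theorem, it is enough to count them modulo each of the $k$ smallest primes larger than $6\nu^5$. These primes are $\nu^{\bigoh(1)}$. Fix one of them, say $p$.

\subsection{Encoding cliques by linear factors}

Number the vertices $1,\dots,\nu$ and give vertex $v$ the label $\zeta_v=v+2\nu v^2$. For $u\ne v$, the sum $\zeta_u+\zeta_v$ determines $u+v$ and $u^2+v^2$, and hence $\{u,v\}$. These sums lie between $1$ and $6\nu^3$, so they are distinct and nonzero in $\F_p$.

For $i<j$, interpolate a polynomial $f_{ij}\in\F_p[z]$ of degree at most $|V_i||V_j|$ as follows. We require $f_{ij}(0)=1$. For $u\in V_i$ and $v\in V_j$, we require $f_{ij}(\zeta_u+\zeta_v)$ to be $1$ if $uv$ is an edge and $0$ otherwise. Then $\Psi(x)=\prod_{i<j}f_{ij}(x_i+x_j)$, evaluated at the labels of $(v_1,\dots,v_k)\in V_1\times\dots\times V_k$, indicates whether these vertices form a clique. Its degree in each variable is less than $K=\nu^2$.

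To sum over all choices of vertices, put
\[
f_i(z)=1+\sum_{m=0}^{K-1}\Big(\sum_{v\in V_i}\zeta_v^m\Big)z^{K-m}.
\]
For $m<K$ we have $[z^K]z^mf_i(z)=\sum_{v\in V_i}\zeta_v^m$. By linearity, the number of colorful cliques is congruent modulo $p$ to
\begin{equation}\label{eq:clique}
[x^{K\one}]\prod_{i<j}f_{ij}(x_i+x_j)\prod_{i\in[k]}f_i(x_i).
\end{equation}

\begin{claim}\label{clm:newton}
Given $f\in\F_p[z]$ with $f(0)=1$, we can find in polynomial time $m_1,\dots,m_D\in\{0,\dots,p-1\}$ such that $\prod_{a\in[D]}(1+z/a)^{m_a}\equiv f\pmod{z^{D+1}}$.
\end{claim}
\begin{claimproof}
The logarithmic derivative of the product is $\sum_{l\ge0}(-z)^l\sum_am_aa^{-l-1}$. Equating its first $D$ coefficients with those of $f'/f$ gives a linear system over $\F_p$ with matrix $(a^{-l-1})_{l,a}$. Since $D<p$, this is a nonsingular scaled Vandermonde matrix. For its solution, let $\phi$ be the quotient of the product by $f$. Then $\phi(0)=1$ and $\phi'\equiv0\pmod{z^D}$. As $1,\dots,D$ are invertible in $\F_p$, it follows that $\phi\equiv1\pmod{z^{D+1}}$.
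\end{claimproof}

The monomial $x^{K\one}$ has total degree $D$. So we may replace each $f_{ij}$ and $f_i$ in \eqref{eq:clique} by the product from \Cref{clm:newton}. Up to a known nonzero scalar, \eqref{eq:clique} then equals $[x^{K\one}]\prod_{\lambda,a}(\lambda+a)^{m_{\lambda,a}}$. Here $a\in[D]$, and $\lambda$ ranges over the at most $k^2$ forms $x_i+x_j$ and $x_i$.

Let $N_0=\sum_{\lambda,a}m_{\lambda,a}$. Then $N_0\le k^2D(p-1)<p^2$. If $N_0<D$, the coefficient is zero and no query is needed. Otherwise it equals
\begin{equation}\label{eq:linear}
[x^{K\one}y_0^{N_0-D}]\prod_{\lambda,a}(\lambda+ay_0)^{m_{\lambda,a}} .
\end{equation}
This already proves \Cref{lem:reduction} for $B=D+1$.

\subsection{Making the coefficients small}

Write each $a\in[D]$ in base $B$ as $a=\sum_{l=0}^{\ell-1}a_lB^l$, and put
\[
R=\prod_{\lambda,a}\Big(\lambda+\sum_{l=0}^{\ell-1}a_ly_l\Big)^{m_{\lambda,a}} .
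\]
Substituting $y_l\mapsto By_{l-1}$ for $l=\ell-1,\dots,1$ turns $R$ into the product in \eqref{eq:linear}. We simulate these substitutions with further linear factors.

Let $E=p^2-1$. Over $\F_p$ we have $(1+z)^E=(1+z^{p^2})/(1+z)$, so $\binom{E}{m}=(-1)^m$ for $0\le m\le E$. Let $\Gamma$ be a polynomial of degree at most $E$ in a variable $y$, and let $\Lambda$ be a linear form that does not involve $y$. Then, over $\F_p$,
\begin{equation}\label{eq:subst}
[y^E]\ \Gamma\cdot(y+\Lambda)^E=\sum_{m=0}^E\big([y^m]\Gamma\big)\binom Em\Lambda^m=\Gamma\big|_{y=-\Lambda}.
\end{equation}

For each $l\in[\ell-1]$ introduce variables $y'_l$ and $y''_l$. Our query is the coefficient of $x^{K\one}y_0^{N_0-D}\prod_{l\in[\ell-1]}(y_ly'_ly''_l)^E$ in the integer polynomial
\[
R\cdot\prod_{l\in[\ell-1]}(y_l+y'_l+y''_l)^E\,(y'_l+y_{l-1})^E\,\big(y''_l+(B-1)y_{l-1}\big)^E .
\]
Reduce modulo $p$. For $l=\ell-1,\dots,1$, extract the coefficients of $y_l^E$, $(y'_l)^E$, and $(y''_l)^E$, in this order. At each step, the extracted variable occurs only in the current image of $R$ and in one remaining $E$-th power. The image of $R$ always has total degree at most $N_0\le E$. So by \eqref{eq:subst} the three steps substitute
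\[
y_l\mapsto-y'_l-y''_l,\qquad y'_l\mapsto-y_{l-1},\qquad y''_l\mapsto-(B-1)y_{l-1}.
\]
Their composition is $y_l\mapsto By_{l-1}$. Hence the answer to the query is congruent to \eqref{eq:linear}.

The query has $N=N_0+3(\ell-1)E$ linear forms, which is also the degree of the requested monomial. It has $k+1+3(\ell-1)$ variables, and its coefficients lie in $\{0,\dots,B-1\}$. This proves \Cref{lem:reduction}.

\subsection{Choosing the base}

We answer each query through \eqref{eq:per}, dividing by $\mu!$ over the integers. The matrices have order $N=\nu^{\bigoh(1)}$, with an absolute constant in the exponent. Their entries are at most $D\le N$, and their rank is at most the number of distinct columns. As usual, we take the running-time bounds to be non-decreasing in their parameters.

First take $B=D+1$. Then $\ell=1$, and there are at most $k+1$ distinct columns. Together with \Cref{prop:clique}, this gives (a) and the first half of (b).

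Next take $B=\lceil(D+1)^{1/k}\rceil$. Then $\ell\le k$, there are at most $4k$ distinct columns, and $w\le B=\bigoh(\nu^{3/k})$. Running time $f(r)w^{o(r^2)}N^{\bigoh(1)}$ becomes $f'(k)\nu^{o(k)}$, which completes (b).

Finally take $B=2$. We obtain 0/1 matrices with $k+\bigoh(\log\nu)$ distinct columns. Running time $2^{\bigoh(r)}N^{\bigoh(1)}$ becomes $2^{\bigoh(k)}\nu^{\bigoh(1)}$. For $k\le\log_2\nu$, running time $2^{o(r^2)}N^{\bigoh(1)}$ becomes $\nu^{o(\log\nu)}$. This proves (c).

\section{Applications}\label{sec:applications}

We now turn to three families of counting problems: spanning subgraphs of dense graphs, equitable colorings, and briberies.

\subsection{Spanning subgraphs of low-rank graphs}

Let a simple graph on the vertex set $[N]$ be given by a symmetric 0/1 matrix $M$ that agrees with its adjacency matrix off the diagonal. Let $r\ge1$ be the rank of $M$. The adjacency matrix itself is one valid choice. For the complete graph we may take the all-ones matrix, with $r=1$. More generally, a graph of neighborhood diversity $k$ has such a matrix with at most $k$ distinct rows.

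By \Cref{thm:per}, the perfect matchings can be counted in time $2^{\bigoh(r^2)}N^{\bigoh(1)}$. For neighborhood diversity $k$ the time is $2^{\bigoh(k)}N^{\bigoh(1)}$, since $(2+k/r)^r=2^{\bigoh(k)}$ for $r\le k$.

\begin{theorem}
The Hamiltonian cycles can be counted in time $2^{\bigoh(r^2)}N^{\bigoh(1)}$.
\end{theorem}
\begin{proof}
Let $N\ge3$. By an identity of Goulden and Jackson~\cite{GJ}, twice the number of Hamiltonian cycles is
\[
\sum_{S\subseteq[N]\setminus\{1\}}(-1)^{|S|}\det M[S,S]\cdot\per M[\bar S,\bar S],\qquad\text{where }\bar S=[N]\setminus S.
\]
Indeed, a permutation contributes once for each set of its cycles that avoid vertex $1$, with a factor $-1$ for each chosen cycle. These contributions cancel unless it is a single cycle.

Call the row of a vertex its \emph{type}. There are at most $2^r$ types. The determinant vanishes unless $S$ consists of at most $r$ vertices of distinct types. Exchanging two vertices of the same type preserves $M$, so a term depends only on the set of types in $S$. For each of the $2^{\bigoh(r^2)}$ sets of types, we evaluate one term by \Cref{thm:per} and multiply it by the number of corresponding sets $S$.
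\end{proof}

For $f\in\N^N$, an \emph{$f$-factor} is a spanning subgraph in which each vertex $i$ has degree $f_i$.

\begin{theorem}\label{thm:factor}
If $f_i\le D$ for all $i$, where $D\ge1$, then the $f$-factors can be counted in time $(2^rD)^{\bigoh(rD)}N^{\bigoh(1)}$.
\end{theorem}
\begin{proof}
The count is $[x^f]\prod_{i<j}(1+x_ix_j)^{M_{ij}}$. Factor $M$ as in \eqref{eq:factor}. Put $a_k=U^\trans(x_1^k,\dots,x_N^k)^\trans$ and $\varepsilon_k=(-1)^{k-1}/k$. Expanding the logarithm gives
\[
\prod_{i<j}(1+x_ix_j)^{M_{ij}}=\prod_{i\in[N]}(1+x_i^2)^{-M_{ii}/2}\cdot\exp\Big(\sum_{k\ge1}\frac{\varepsilon_k}{2}\,a_k^\trans Ca_k\Big).
\]
Terms with $k>D$ do not affect the coefficient of $x^f$. Neither do terms of the exponential series of order above $|f|/2$.

Take vectors $g_1,\dots,g_D$ of $r$ variables each, and let $Q=\sum_{k\in[D]}\varepsilon_k\,g_k^\trans Cg_k/2$. Apply \eqref{eq:reproduce} to each $Q^m$, with $a=(a_1,\dots,a_D)$. Since $\exp(\sum_ka_k^\trans g_k)=\prod_i\exp(\sum_kx_i^kU_ig_k)$, the count equals
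\[
\sum_{0\le m\le|f|/2}\frac1{m!}\Big\langle\prod_{i\in[N]}P_i,\ Q^m\Big\rangle,\qquad P_i=[x_i^{f_i}]\,(1+x_i^2)^{-M_{ii}/2}\exp\Big(\sum_{k\in[D]}x_i^k\,U_ig_k\Big).
\]
Each $P_i$ has degree at most $D$. As $M_{ii}=U_iCU_i^\trans$, it depends only on $U_i$ and $f_i$. So there are at most $2^r(D+1)+1$ distinct factors in $rD$ variables, and \Cref{thm:main}(b) gives the bound.
\end{proof}

Gessel~\cite{Gessel} proved that the number of $D$-regular graphs satisfies a recurrence for each fixed $D$. Applying \Cref{thm:factor} to complete and complete bipartite graphs gives a uniform algorithm for all degree sequences.

\begin{corollary}
The simple graphs on $[N]$ with a given degree sequence of maximum degree $D$ can be counted in time $(2D)^{\bigoh(D)}N^{\bigoh(1)}$. The same bound holds for 0/1 matrices with at most $N$ rows and columns whose given row and column sums are at most $D$.
\end{corollary}

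\subsection{Equitable coloring parameterized by vertex cover}

An \emph{equitable $h$-coloring} of an $N$-vertex graph is a proper coloring with colors from $[h]$ in which any two color classes differ in size by at most one. Let $k$ be the vertex cover number. Gupta et al.~\cite{GJSZ} decide existence in time $2^{\bigoh(k^2)}N^{\bigoh(1)}$, whereas Gomes et al.~\cite{GGS} need only $2^{\bigoh(k\log k)}N^{\bigoh(1)}$. Dell et al.~\cite{DHN} count equitable colorings on graphs of bounded clique-width, with a factor $N^{\bigoh(h)}$. For counting, the quadratic exponent of~\cite{GJSZ} turns out to be the right one.

\begin{theorem}
Equitable $h$-colorings can be counted in time $2^{\bigoh(k^2)}N^{\bigoh(1)}$ for all $h\le N$. Running time $2^{o(k^2)}N^{\bigoh(1)}$ is impossible unless cliques of size at most $\log_2\nu$ can be counted in time $\nu^{o(\log\nu)}$.
\end{theorem}
\begin{proof}
Write $N=ha+m$ with $0\le m<h$. Exactly $m$ classes are \emph{large}, of size $a+1$, and the others have size $a$. Compute a minimum vertex cover. Enumerate its partitions into $j\le\min(k,h)$ nonempty independent sets, and decide which of these $j$ classes are large. There are $2^{\bigoh(k\log k)}$ choices.

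Fix a choice with $m'$ large classes, where $0\le m-m'\le h-j$. There are $\frac{h!}{(h-j)!}\binom{h-j}{m-m'}$ ways to name the $j$ colors and to select the other large colors.

Give each vertex outside the cover the factor $1+\sum_lz_l$, where $l$ ranges over the parts that contain none of its neighbors. The term $1$ stands for the colors not used on the cover. Extract the coefficient whose exponents are the numbers of vertices that the $j$ classes still need. There are at most $2^k$ distinct factors, so \Cref{thm:main}(a) takes time $2^{\bigoh(k^2)}N^{\bigoh(1)}$. The vertices that chose the term $1$ can be distributed freely among the other $h-j$ classes, whose sizes are known. This contributes one multinomial coefficient. Summing over all choices gives the count.

For the lower bound, take a query $[X^\mu]\prod_i\Lambda_i$ in $\rho$ variables from \Cref{lem:reduction} with $B=2$. Create a clique with one vertex per variable. For each form $\Lambda_i$, add a vertex adjacent to the variables that do not occur in $\Lambda_i$. Let $\bar\mu=\max_j\mu_j$, and for each $j$ add $\bar\mu-\mu_j$ vertices adjacent to all variables except $X_j$.

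The clique is a vertex cover of size $\rho$, and the graph has $\rho(\bar\mu+1)$ vertices. So in an equitable $\rho$-coloring every class has size $\bar\mu+1$, and the number of such colorings is $\rho!\cdot[X^\mu]\prod_i\Lambda_i$. For cliques of size at most $\log_2\nu$ we have $\rho=\bigoh(\log\nu)$, which proves the claim.
\end{proof}

\subsection{Counting briberies with few candidates}

In \textsc{\#Swap-Bribery} with unit prices, we are given the rankings of $q$ voters over $m$ candidates, a designated candidate, and a radius. We must count the elections at exactly this total swap distance in which the designated candidate is a winner. In constructive \textsc{\#Shift-Bribery}, every swap must move the designated candidate forward. Boehmer et al.~\cite{BBFN} study these problems for the Plurality and Borda rules, and leave open their complexity parameterized by $m$.

\begin{theorem}
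For Plurality and Borda with unit prices, \textsc{\#Swap-Bribery} and constructive \textsc{\#Shift-Bribery} can be solved in time $m^{\bigoh(m^2)}q^{\bigoh(1)}$.
\end{theorem}
\begin{proof}
Use one block for each original ranking, with the number of its voters as the local right-hand side. Each block has one column for each final ranking. The column has weight $1$ if this change is permitted, and weight $0$ otherwise. One global equation fixes the total swap distance. For each rival, one global inequality states that its score does not exceed that of the designated candidate.

Feasible assignments of weight $1$ correspond bijectively to the elections to be counted. We have $n=m!$, $r=m$, and $\Delta\le m^2$, so \Cref{cor:nfold} gives the bound.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Barvinok} A.~I. Barvinok. Two algorithmic results for the traveling salesman problem. \emph{Math. Oper. Res.}, 21(1):65--84, 1996.
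\bibitem{BGQ} A.~Bj\"orklund, B.~Gupt, and N.~Quesada. A faster hafnian formula for complex matrices and its benchmarking on a supercomputer. \emph{ACM J. Exp. Algorithmics}, 24, 2019.
\bibitem{BBFN} N.~Boehmer, R.~Bredereck, P.~Faliszewski, and R.~Niedermeier. On the robustness of winners: Counting briberies in elections. arXiv:2010.09678, 2020.
\bibitem{CM} R.~Curticapean and D.~Marx. Tight conditional lower bounds for counting perfect matchings on graphs of bounded treewidth, cliquewidth, and genus. In \emph{SODA}, 2016.
\bibitem{DDHSW} D.~Dadush, A.~D\"urr, T.~Hamm, J.~Schmidt, and K.~W\k{e}grzycki. A simple algorithm for counting solutions to integer programs. arXiv:2610.19200, 2026.
\bibitem{DHN} H.~Dell, T.~Husfeldt, and A.~Nikabadi. Counting equitable $k$-colorings in graphs of bounded clique-width. arXiv:2606.27159, 2026.
\bibitem{EW} F.~Eisenbrand and R.~Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. \emph{ACM Trans. Algorithms}, 16(1), 2020.
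\bibitem{FG} J.~Flum and M.~Grohe. The parameterized complexity of counting problems. \emph{SIAM J. Comput.}, 33(4):892--922, 2004.
\bibitem{Gessel} I.~M. Gessel. Symmetric functions and P-recursiveness. \emph{J. Combin. Theory Ser. A}, 53(2):257--285, 1990.
\bibitem{GGS} G.~C.~M. Gomes, M.~R. Guedes, and V.~F. dos Santos. Structural parameterizations for equitable coloring. arXiv:1911.03297, 2019.
\bibitem{GJ} I.~P. Goulden and D.~M. Jackson. The enumeration of directed closed Euler trails and directed Hamiltonian circuits by Lagrangian methods. \emph{European J. Combin.}, 2:131--135, 1981.
\bibitem{Griffiths} P.~A. Griffiths. On the periods of certain rational integrals I. \emph{Ann. of Math.}, 90:460--495, 1969.
\bibitem{GJSZ} S.~Gupta, P.~Jain, S.~Seetharaman, and M.~Zehavi. A simple algorithm for combinatorial $n$-fold ILPs using the Steinitz lemma. In \emph{IPEC}, 2025. arXiv:2507.03766.
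\bibitem{Harvey} D.~Harvey. Computing zeta functions of arithmetic schemes. \emph{Proc. Lond. Math. Soc.}, 111(6):1379--1401, 2015.
\bibitem{JKPT} K.~Jansen, K.~Kahler, L.~Pirotton, and M.~Tutas. New algorithm for combinatorial $n$-folds and applications. In \emph{IPEC}, 2025. arXiv:2409.04212.
\bibitem{Kan} R.~Kan. From moments of sum to moments of product. \emph{J. Multivariate Anal.}, 99(3):542--554, 2008.
\bibitem{KKM} D.~Knop, M.~Kouteck\'y, and M.~Mnich. Combinatorial $n$-fold integer programming and applications. \emph{Math. Program.}, 184:1--34, 2020.
\bibitem{AfterETH} M.~Kundu, F.~Panolan, S.~Saurabh, J.~Xue, and M.~Zehavi. After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668, 2026.
\bibitem{Lipshitz} L.~Lipshitz. D-finite power series. \emph{J. Algebra}, 122(2):353--373, 1989.
\bibitem{Molter} H.~Molter. Running-time lower bounds under FPT $\neq$ W[1]. arXiv:2611.26080, 2026.
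\bibitem{OT} K.~Ohara and N.~Takayama. Pfaffian systems of $A$-hypergeometric systems II: Holonomic gradient method. arXiv:1505.02947, 2015.
\bibitem{RingCSP} A refutation of \#ETH via ring CSPs, and its algorithmic consequences. arXiv:2612.34699, 2026.
\bibitem{Rohwedder} L.~Rohwedder. ETH-tight FPT algorithm for makespan minimization on uniform machines. In \emph{ICALP}, 2025.
\bibitem{SST} M.~Saito, B.~Sturmfels, and N.~Takayama. Hypergeometric polynomials and integer programming. \emph{Compositio Math.}, 115:185--204, 1999.
\bibitem{TGKT} Y.~Tachibana, Y.~Goto, T.~Koyama, and N.~Takayama. Holonomic gradient method for two-way contingency tables. \emph{Algebraic Statistics}, 11(2), 2020.
\bibitem{Valiant} L.~G. Valiant. The complexity of computing the permanent. \emph{Theoret. Comput. Sci.}, 8(2):189--201, 1979.
\end{thebibliography}

\end{document}
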